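# The partial inverse minimum cut problem with $k$ partial cuts has approximability $\Theta(k^2)$ under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a capacitated digraph with a source and a sink and $k$ sets of arcs, we want to change the capacities as little as possible, in the unweighted $L_1$-norm, so that each set is contained in some minimum cut. Different sets may use different cuts. We give a $k(k+1)$-approximation algorithm. Assuming the Unique Games Conjecture, its order is optimal: for every fixed $k\ge5$, approximation within $k^2/20$ is NP-hard, even if each set is a single arc. Without the conjecture we exclude every constant factor below $k+1$, unless P = NP. If the digraph has an arc from the source and an arc to the sink at every other vertex, then the factor $3k$ is achievable, and this order is again optimal under the conjecture.

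## 1 Introduction

In an inverse optimization problem a solution is known and the objective function is in doubt. One looks for the objective that is closest to a given estimate and makes the solution optimal. The survey of Heuberger [9] describes many problems of this kind.

For minimum cuts, the model has been extended in two directions. Zhang and Cai [18] prescribe *several* cuts, all of which have to become minimum, and solve this problem in polynomial time. In the *partial* inverse problem there is one cut, of which only some arcs are known. Gassner [7] proved that this problem is strongly NP-hard for the unweighted $L_1$-norm.

This paper combines the two extensions: $k$ partial cuts are prescribed, and one capacity vector has to explain all of them. The simplest case is that $k$ arcs have been observed to be bottlenecks of a network, so that each should lie in some minimum cut. We are not aware of earlier work on this problem.

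The problem contains the directed multicut problem with $k$ pairs, whose best approximation factor is $k$ under the Unique Games Conjecture (UGC) [5, 12]. One might expect linear growth here as well. We show that the growth is quadratic.

- There is a $k(k+1)$-approximation algorithm that needs $k+1$ maximum flow computations (Theorem 3.2).
- For fixed $k\ge2$, approximation within any constant below $k+1$ is NP-hard. Assuming the UGC, so is approximation within $k^2/20$ for fixed $k\ge5$. Both bounds hold if every partial cut is a single arc (Theorem 5.2).
- If every vertex other than the source and the sink has an arc from the source and an arc to the sink, possibly of capacity zero, then the factor $3k$ is achievable. Assuming the UGC, the factor $k/8$ is NP-hard for fixed $k\ge8$ (Theorems 3.2 and 5.3).

The two factors $k$ have different causes. To make all cuts minimum, the algorithm may give up an amount of flow that is $k$ times the optimal cost. It then pays for every lost unit in each of the $k$ cuts. Our reduction shows that, up to a constant, both losses can be forced at once. We do not determine the best constant in front of $k^2$.

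## 2 The minimum cut problem and its inverse with several partial cuts

Let $G=(V,E)$ be a digraph with source $s$, sink $t$ and rational capacities $c\ge0$. A *cut* is a set $X\subseteq V$ with $s\in X$ and $t\notin X$. The arcs leaving $X$ are its *cut-arcs* and form the set $\delta^+(X)$. The arcs entering $X$ are its *backward arcs* and form the set $\delta^-(X)$. The capacity of $X$ is $c(\delta^+(X))$, and $X$ *covers* $J\subseteq E$ if $J\subseteq\delta^+(X)$. We write $[n]=\{1,\dots,n\}$.

The value of an $(s-t)$-flow $f$ satisfies $|f|=f(\delta^+(X))-f(\delta^-(X))$ for every cut $X$. We use the max-flow min-cut theorem [6] in the following form, called the *saturation criterion*: a feasible flow $f$ is maximum and a cut $X$ is minimum if and only if $f$ saturates $\delta^+(X)$ and vanishes on $\delta^-(X)$.

An instance of the *partial inverse minimum cut problem with $k$ partial cuts* ($k$-PIMC for short) consists of $(G,s,t,c)$ and sets $J_1,\dots,J_k\subseteq E$, each of which is covered by at least one cut. The task is to find capacities $\tilde c\in\mathbb R_+^E$ such that

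- for every $i\in[k]$, some minimum cut with respect to $\tilde c$ covers $J_i$, and
- $\|c-\tilde c\|_1=\sum_{e\in E}|c(e)-\tilde c(e)|$ is minimum.

The zero vector is feasible. The optimal value is denoted by OPT. No arcs may be added, but arcs of capacity zero are allowed. We say that $G$ *has all terminal arcs* if $(s,v),(v,t)\in E$ for all $v\in V\setminus\{s,t\}$.

Zhang and Cai [18] reduced the problem with completely specified cuts to a minimum cost circulation problem. Ahuja and Orlin [1] solve the case of one complete cut by a maximum flow computation after removing the backward arcs, and our algorithm builds on this idea. For one partial cut, Lai and Orlin [11] proved hardness for the weighted $L_\infty$-norm, and Gassner [7] for the unweighted $L_1$-norm. Recent general results on partial inverse problems [8] also concern a single partial solution.

One partial cut can always be handled optimally by decreasing capacities [7, Lemma 3.1]. This fails for two. On a path with capacities $2,2,1$, prescribe the first and the second arc separately. Raising the last capacity costs $1$, whereas a solution without increases costs at least $2$.

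The best lower bound that we can derive from the literature comes from directed multicut. Given a digraph with pairs $(u_i,v_i)$, add isolated vertices $s,t$ and prescribe the arcs $(u_i,v_i)$, giving them capacity zero if they are absent. Such an arc lies in a minimum cut exactly if no path of positive capacity leads from $u_i$ to $v_i$. Hence OPT is the weight of a minimum multicut. By the results of Chekuri and Madan [5] and Lee [12], every constant factor below $k$ is therefore NP-hard under the UGC.

The UGC is due to Khot [10]. A proof has recently been announced [14], but we keep it as an explicit hypothesis. We use two known hardness results. The first is a consequence of the DAG vertex deletion part of [17, Theorem 1.1]. A vertex set is *independent* if no arc has both ends in it.

**Theorem 2.1** (Svensson [17]). *Assume the UGC. For every integer $r\ge2$ and every $\varepsilon>0$ it is NP-hard to distinguish the following cases for an acyclic digraph $D$ with vertex set $U$:*

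1. *some set of at most $(1/r+\varepsilon)|U|$ vertices meets every directed path with $r$ vertices;*
2. *every independent set has at most $\varepsilon|U|$ vertices.*

The second is the hardness of label cover. A *constraint system* over an alphabet $\Sigma$ consists of variables and $m\ge1$ constraints. Each constraint involves two distinct variables and lists the pairs of values that it accepts.

**Theorem 2.2** ([2, 3, 15]). *For every $\gamma>0$ there is a finite alphabet for which it is NP-hard to distinguish satisfiable constraint systems from those in which no assignment satisfies more than $\gamma m$ constraints.*

## 3 An approximation algorithm

Let $\lambda$ be the minimum cut capacity with respect to $c$. Let $X_i$ be a cut of least capacity among those covering $J_i$. It is found by one maximum flow computation after merging the tails of $J_i$ with $s$ and the heads with $t$. Put $\Delta_i=c(\delta^+(X_i))-\lambda$.

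**Lemma 3.1.** *$\Delta_i\le\mathrm{OPT}$ holds for all $i\in[k]$.*

*Proof.* Let $c^*$ be optimal, let $X$ be a minimum cut for $c^*$ that covers $J_i$, and let $Z$ be a minimum cut for $c$. Since $c^*(\delta^+(X))\le c^*(\delta^+(Z))$,
$$\Delta_i\le c(\delta^+(X))-c(\delta^+(Z))\le (c-c^*)(\delta^+(X))-(c-c^*)(\delta^+(Z)).$$
Arcs common to both cuts cancel, so the right-hand side is at most $\|c-c^*\|_1$. □

**Theorem 3.2.** *$k$-PIMC can be approximated in polynomial time within $k(k+1)$. If $G$ has all terminal arcs, it can be approximated within $3k$.*

*Proof.* Let $f$ be a maximum flow for $c$ that is a sum of flows on $(s-t)$-paths. Then
$$\Delta_i=(c-f)(\delta^+(X_i))+f(\delta^-(X_i)),\tag{1}$$
and both terms are nonnegative. Put $C^+=\bigcup_i\delta^+(X_i)$, $C^-=\bigcup_i\delta^-(X_i)$ and $\Delta=\sum_i\Delta_i$. Lemma 3.1 gives $\Delta\le k\cdot\mathrm{OPT}$.

Let $g$ be any flow that vanishes on $C^-$. Define $\tilde c=g$ on $C^+$ and $\tilde c=\max(c,g)$ elsewhere. By the saturation criterion, all $X_i$ are minimum cuts for $\tilde c$. It remains to choose $g$.

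In general, obtain $g$ from $f$ by discarding every path that meets $C^-$. By (1), $|g|\ge\lambda-\Delta$. Since $g\le c$,
$$\|c-\tilde c\|_1\le\sum_{i=1}^k\big(c(\delta^+(X_i))-|g|\big)\le\sum_{i=1}^k(\Delta_i+\Delta)=(k+1)\Delta .$$

If $G$ has all terminal arcs, then for every $(x,y)\in C^-$ with positive flow remove this flow and add the same amount to both $(x,t)$ and $(s,y)$. These two arcs are never backward arcs. The resulting flow $g$ vanishes on $C^-$, and (1) gives
$$\|c-\tilde c\|_1\le(c-f)(C^+)+\|f-g\|_1\le(c-f)(C^+)+3f(C^-)\le3\Delta .\qquad\square$$

## 4 A separation problem in labelled digraphs

A *$d$-labelled digraph* is a loopless digraph $H=(W,A)$ with sets $P_1,Q_1,\dots,P_d,Q_d\subseteq W$ such that

$(*)$ every arc $(w,w')\in A$ has an index $j\in[d]$ with $w\in Q_j$ and $w'\in P_j$.

A *separator* is a set $B\subseteq W$ that, for every $j$, meets every directed path from $P_j$ to $Q_j$. A single vertex counts as a path. Let $\sigma(H)$ be the least size of a separator.

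Without $(*)$, this is a directed vertex multicut problem. In our reductions, $(*)$ makes every arc of $H$ a backward arc of one of the minimum cuts, so that lost flow cannot be rerouted through $H$. We have to show that a gap of order $d$ survives this restriction.

Fix $r\ge2$ and put $d=4r$ and $\eta=3/(4r)$. Let $\Gamma$ be the digraph on $[r]^d$ in which $(\alpha,\beta)$ is an arc if

- $\beta_i\le\alpha_i+1$ for all $i\in[d]$, and
- $\alpha_j=r$ and $\beta_j=1$ for at least one $j\in[d]$.

For $\theta\in[0,1]$, let $\mu_\theta$ be the probability measure on $[r]$ that gives mass $\eta$ to every element, an additional mass $\theta/4$ to $r$, and an additional mass $(1-\theta)/4$ to $1$. On $[r]^d$ we use the mixture of product measures
$$\mu=\int_0^1\mu_\theta^{\,d}\,d\theta .$$
All its point masses are positive and rational.

The digraph $\Gamma$ is inspired by the grid of Saks, Samorodnitsky and Zosin [16], and the first step of the next proof is a line-by-line count of the kind used for such grids and for the discrete torus [4]. That step alone does not give the factor $1/(d+1)$ that we need. We obtain it from the mixture and the LYM inequality [13], which states that $\sum_{T}\binom n{|T|}^{-1}\le1$ for every antichain of subsets $T$ of an $n$-element set.

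**Lemma 4.1.** *Every independent set $I$ of $\Gamma$ satisfies $\mu(I)\le 4\exp(-3)/(d+1)$.*

*Proof.* Call the sets $\{1\}$, $\{r\}$ and $\{x,x+1\}$ for $1\le x<r$ *cells*, and give them the weights
$$\nu_\theta(\{1\})=\frac{1-\theta}4,\qquad\nu_\theta(\{r\})=\frac\theta4,\qquad\nu_\theta(\{x,x+1\})=\eta .$$
The total weight is $1-\eta$.

If $S$ is a proper subset of $[r]$, then the cells meeting $S$ have weight at least $\mu_\theta(S)$. Indeed, choose $y\notin S$, and map $x\in S$ to $\{x,x+1\}$ if $x<y$ and to $\{x-1,x\}$ if $x>y$. This map is injective, and the singleton cells account for the additional masses.

For $0\le j\le d$, let $I_j$ be the set of tuples $(C_1,\dots,C_j,\alpha_{j+1},\dots,\alpha_d)$, with cells $C_i$ and $\alpha_i\in[r]$, for which
$$C_1\times\dots\times C_j\times\{\alpha_{j+1}\}\times\dots\times\{\alpha_d\}$$
meets $I$. We weight $I_j$ by $\nu_\theta^{\,j}\times\mu_\theta^{\,d-j}$.

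Fix all entries except the $j$-th, and let $S\subseteq[r]$ be the set of values that complete them to an element of $I_{j-1}$. If $S$ contained both $r$ and $1$, there would be $\alpha,\beta\in I$ with $\alpha_j=r$, $\beta_j=1$ and $|\alpha_i-\beta_i|\le1$ for $i\ne j$. These form an arc of $\Gamma$, so $S$ is a proper subset of $[r]$. The cells that complete the fixed entries to an element of $I_j$ are exactly those meeting $S$. Hence $I_j$ weighs at least as much as $I_{j-1}$, and
$$\mu_\theta^{\,d}(I)\le\nu_\theta^{\,d}(I_d).\tag{2}$$

Next, fix the set of positions that hold singleton cells, say $n$ of them, and fix the two-element cells in the other positions. A tuple of this type is determined by the set $T$ of positions that hold $\{r\}$. The sets $T$ that occur in $I_d$ form an antichain. For if $T'\subsetneq T$ both occurred, with points $\beta,\alpha\in I$ in the respective boxes, then $(\alpha,\beta)$ would be an arc. The LYM inequality yields
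$$\int_0^1\sum_T\theta^{|T|}(1-\theta)^{n-|T|}\,d\theta=\sum_T\frac1{(n+1)\binom n{|T|}}\le\frac1{n+1}.$$
Integrate (2), sum over all types, and use $\binom dn/(n+1)=\binom{d+1}{n+1}/(d+1)$:
$$\mu(I)\le\sum_{n=0}^d\binom dn\frac{4^{-n}\big((r-1)\eta\big)^{d-n}}{n+1}\le\frac4{d+1}\Big(\frac14+(r-1)\eta\Big)^{d+1}=\frac{4(1-\eta)^{d+1}}{d+1}.$$
The lemma follows since $\eta d=3$. □

**Lemma 4.2.** *Assume the UGC. For all fixed $r\ge2$ and $\varepsilon>0$ it is NP-hard to distinguish $4r$-labelled digraphs $H=(W,A)$ with $\sigma(H)\le(1/r+\varepsilon)|W|$ from those with $\sigma(H)\ge\frac45|W|$.*

*Proof.* Let $N$ be a common denominator of the masses $\mu(\alpha)$. Replace every vertex $\alpha$ of $\Gamma$ by $N\mu(\alpha)$ copies, which inherit its coordinates and arcs. The resulting digraph $\Gamma'$ has $N$ vertices and depends only on $r$. By Lemma 4.1, its independent sets have at most $4\exp(-3)N/(d+1)$ vertices. Since $4\exp(-3)<1/5$, we may decrease $\varepsilon$ so that
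$$4\exp(-3)+(d+1)N^2\varepsilon\le\tfrac15 .\tag{3}$$

Let $D$ be an instance from Theorem 2.1 for $r$ and $\varepsilon$. Put $W=U\times V(\Gamma')$, and join $(x,\alpha)$ to $(y,\beta)$ if $(x,y)$ is an arc of $D$ and $(\alpha,\beta)$ is an arc of $\Gamma'$. Let
$$P_j=\{(x,\alpha):\alpha_j=1\},\qquad Q_j=\{(x,\alpha):\alpha_j=r\}.$$
This digraph $H$ is acyclic and satisfies $(*)$.

Suppose that case 1 of Theorem 2.1 holds, with the set $U_0$. A coordinate increases by at most one along an arc, so every path from $P_j$ to $Q_j$ has at least $r$ vertices. Its projection to the acyclic digraph $D$ is a path with the same number of vertices and therefore meets $U_0$. Hence $U_0\times V(\Gamma')$ is a separator of the required size.

Now suppose that case 2 holds. Let $I$ be independent in $H$, and put $I_x=\{\alpha:(x,\alpha)\in I\}$. For each arc $(\alpha,\beta)$ of $\Gamma'$, the set $\{x:\alpha,\beta\in I_x\}$ is independent in $D$. Thus all but at most $N^2\varepsilon|U|$ of the sets $I_x$ are independent in $\Gamma'$. By (3),
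$$|I|\le\Big(\frac{4\exp(-3)}{d+1}+N^2\varepsilon\Big)|W|\le\frac{|W|}{5(d+1)} .$$

Let $B$ be a separator. A path with $d+1$ arcs contains two arcs with the same index $j$ in $(*)$. Its part from the head of the first to the tail of the second leads from $P_j$ to $Q_j$ and so meets $B$. Therefore every path in $H-B$ has at most $d$ arcs. Classifying the vertices of $H-B$ by the length of a longest path ending in them gives a partition into at most $d+1$ independent sets. Hence $|W\setminus B|\le|W|/5$. □

## 5 Hardness of approximation

We now replace each vertex of a labelled digraph by a gadget that encodes a constraint system. If the system is satisfiable, the gadget can be cut without losing flow. Otherwise, cutting it loses flow or is expensive anyway. As in the construction of [7], the flow of all gadgets passes through a common bottleneck. Here the bottleneck consists of $L$ prescribed arcs in series, each of which charges for every lost unit.

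**Lemma 5.1.** *Fix integers $d\ge1$ and $L\ge0$ and a rational $\varepsilon\in(0,1)$. Put $k=d+L$ and $\gamma=\varepsilon^3/k^2$. From a $d$-labelled digraph $H$ and a constraint system $\Phi$ with $m$ constraints, one can construct in polynomial time an instance of $k$-PIMC with $|J_1|=\dots=|J_k|=1$ such that:*

*(a) if $\Phi$ is satisfiable, then $\mathrm{OPT}\le(1+\varepsilon)\,m\,\sigma(H)$;*

*(b) if no assignment satisfies more than $\gamma m$ constraints, then $\mathrm{OPT}\ge(1-\varepsilon)(L+2)\,m\,\sigma(H)$.*

*Proof.* We describe the instance and then treat the two cases.

**The construction:** A *label* is a pair $\ell=(x,\xi)$ of a variable and a value. Its weight is $\omega_\ell=\varepsilon\deg(x)/2$, where $\deg(x)$ is the number of constraints involving $x$. An *option* of constraint $i\in[m]$ is an accepted pair of labels. Let $O_i$ be the set of these options, and let $O$ be the disjoint union of the $O_i$. Put
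$$\Lambda_0=m+|O|,\qquad\Lambda=|W|\Lambda_0,\qquad M=\Lambda+(L+2)m|W| .$$

A *heavy arc* is an arc of capacity $M$. A *long arc* is a directed path of $k$ arcs of equal capacity, with inner vertices of its own. Long arcs serve to make capacity increases expensive.

The network contains the sink $t$ and a path $s=s_0,s_1,\dots,s_L=s'$ whose arcs have capacity $\Lambda$. For each $w\in W$ there is a gadget $G_w$ with its own vertices $p_w$, $q_w$, $h_i$ for $i\in[m]$, $a_o$ and $b_o$ for $o\in O$, and $z_\ell$ for every label $\ell$. Its arcs are the following.

| arcs | type | capacity |
|---|---|---|
| $(s',q_w)$, $(p_w,t)$ | long | $m$ |
| $(q_w,h_i)$ for $i\in[m]$ | long | $1$ |
| $(s',a_o)$, $(a_o,b_o)$, $(b_o,t)$ for $o\in O$ | long | $1$ |
| $(z_\ell,q_w)$ for every label $\ell$ | long | $\omega_\ell$ |
| $(h_i,b_o)$ for $i\in[m]$, $o\in O_i$ | heavy | $M$ |
| $(a_o,p_w)$ for $o\in O$ | heavy | $M$ |
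| $(a_o,z_\ell)$ for $o\in O$, $\ell\in o$ | heavy | $M$ |

For every $(w,w')\in A$ add the heavy arc $(q_w,p_{w'})$. For every $j\in[d]$ add two vertices $u_j,v_j$, the arc $(u_j,v_j)$ of capacity zero, and the heavy arcs
$$(u_j,s'),\qquad(u_j,p_w)\ \text{ for }w\in P_j,\qquad(q_w,v_j)\ \text{ for }w\in Q_j .$$
The $k$ prescribed arcs are $(u_j,v_j)$ for $j\in[d]$ and $(s_{l-1},s_l)$ for $l\in[L]$.

**The satisfiable case:** Fix a satisfying assignment and a minimum separator $B$. Call the labels of the assignment *chosen*, and let $o_i\in O_i$ be the option formed by chosen labels. In every gadget, send one unit of flow along each of the paths
$$(s',q_w,h_i,b_{o_i},t)\quad\text{and}\quad(s',a_{o_i},p_w,t)\qquad(i\in[m]),$$
and along $(s',a_o,b_o,t)$ for every other option $o$. Together with $\Lambda$ units from $s$ to $s'$, this is a feasible flow $f$ of value $\Lambda$. It saturates all long arcs that leave $s'$ or enter $t$.

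The *upper part* of $G_w$ consists of $p_w$, the vertices $a_{o_i}$ and the vertices $z_\ell$ of chosen labels. The other named vertices of $G_w$ form the *lower part*. The inner vertices of a long arc are always placed with its tail.

No flow passes between the two parts. The only connections from the upper to the lower part are the long arcs $(a_{o_i},b_{o_i})$ and the long arcs $(z_\ell,q_w)$ of chosen labels. Their total capacity is $(1+\varepsilon)m$. For each $w\in B$, reduce the last arc of each of them to capacity zero. The resulting vector $\tilde c$ has cost $(1+\varepsilon)m|B|$, and $f$ remains feasible.

Each arc $(s_{l-1},s_l)$ is saturated and is the only cut-arc of $\{s_0,\dots,s_{l-1}\}$. So it lies in a minimum cut.

For $j\in[d]$, let $R_j$ be the set of vertices $w\in W$ that can be reached from $P_j$ by a path with no vertex in $B$, except possibly $w$ itself. Let the cut $X_j$ consist of

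- $s_0,\dots,s_L$, the vertex $u_j$, and all $v_{j'}$ with $j'\ne j$,
- the upper part of $G_w$ for $w\in R_j$,
- the lower part of $G_w$ for $w\in R_j\setminus B$,

with inner vertices again following their tails. We have $P_j\subseteq R_j$, every out-neighbour of $R_j\setminus B$ lies in $R_j$, and $Q_j$ is disjoint from $R_j\setminus B$. Hence no heavy arc leaves $X_j$.

Every cut-arc of $X_j$ is therefore the arc $(u_j,v_j)$, an arc that was reduced to zero, or the last arc of a long arc leaving $s'$ or entering $t$. All of these are saturated. No backward arc carries flow. By the saturation criterion, $X_j$ is a minimum cut, and it covers $(u_j,v_j)$. This proves (a).

**The unsatisfiable case:** Let $\tilde c$ be feasible and let $f$ be a maximum flow for $\tilde c$. For $j\in[d]$, let $X_j$ be a minimum cut with $u_j\in X_j$ and $v_j\notin X_j$.

Suppose that a heavy arc $e$ is a cut-arc of some $X_j$. Then $\tilde c(e)\le\tilde c(\delta^+(\{s\}))$, whereas $c(e)-c(\delta^+(\{s\}))=M-\Lambda$. So $\|c-\tilde c\|_1\ge(L+2)m|W|$, and (b) holds. From now on, assume that no heavy arc leaves any $X_j$.

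Then $s'\in X_j$, $p_w\in X_j$ for $w\in P_j$, and $q_w\notin X_j$ for $w\in Q_j$. This has two consequences. First,
$$B=\{w\in W:\ p_w\in X_j\text{ and }q_w\notin X_j\text{ for some }j\}$$
is a separator. Indeed, a path from $P_j$ to $Q_j$ gives a sequence $p_w,q_w,p_{w'},q_{w'},\dots$ that starts in $X_j$, ends outside $X_j$, and cannot leave $X_j$ along a heavy arc.

Second, by $(*)$, every arc $(q_w,p_{w'})$ with $(w,w')\in A$ is a backward arc of some $X_j$ and so carries no flow. The arcs at $u_j$ and $v_j$ carry no flow either, since no arc enters $u_j$ or leaves $v_j$. Thus the restriction of $f$ to the arcs of $G_w$ is an $(s'-t)$-flow of some value $\varphi_w$, and $|f|=\sum_w\varphi_w$.

Each arc $(s_{l-1},s_l)$ lies in a minimum cut, so its new capacity is $|f|$. Let $\mathrm{inc}_w$ and $\mathrm{dec}_w$ be the total capacity increase and decrease on the arcs of $G_w$. Then
$$\|c-\tilde c\|_1\ge\sum_{w\in W}K_w,\qquad\text{where }K_w=L(\Lambda_0-\varphi_w)+\mathrm{inc}_w+\mathrm{dec}_w .\tag{4}$$

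If the flow on a long arc exceeds its original capacity by $y$, then the increases on it sum to at least $ky$. Applied to the long arcs leaving $s'$, this gives $\varphi_w\le\Lambda_0+\mathrm{inc}_w/k$. Hence $K_w\ge0$ for all $w$. It remains to show that $K_w\ge(1-\varepsilon)(L+2)m$ for $w\in B$.

Fix $w\in B$ and $j$ with $p_w\in X_j$ and $q_w\notin X_j$. In $G_w$, let $S=\{\ell:z_\ell\in X_j\}$, and write $\omega(S)=\sum_{\ell\in S}\omega_\ell$. Call constraint $i$ *good* if $a_o\in X_j$ for some $o\in O_i$, and let $g$ be the number of good constraints.

Let $Z$ consist of $s'$, $q_w$, all $z_\ell$, and the vertices $h_i,a_o,b_o$ ($o\in O_i$) of the constraints that are not good. The arcs of $G_w$ leaving $Z$ are

- the long arcs $(q_w,h_i)$ and $(s',a_o)$ of good constraints,
- the long arcs $(b_o,t)$ of the other constraints,
- the heavy arcs $(a_o,p_w)$ of the other constraints.

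The last of these are backward arcs of $X_j$ and carry no flow. The others have total original capacity $|O|+g$. Therefore
$$\Lambda_0-\varphi_w\ge m-g-\mathrm{inc}_w/k .\tag{5}$$

Next consider the long arcs $(s',q_w)$ and $(p_w,t)$, the paths $(s',a_o,b_o,t)$ for $o\in O$, and the long arcs $(z_\ell,q_w)$ for $\ell\in S$. They are arc-disjoint, and each starts in $X_j$ and ends outside it. So the cut-arcs of $X_j$ in $G_w$ have original capacity at least $2m+|O|+\omega(S)$. By the saturation criterion, their new capacity is exactly $\varphi_w$. Hence
$$\mathrm{dec}_w\ge\Lambda_0-\varphi_w+m+\omega(S).\tag{6}$$
Since $L+1\le k$, inequalities (5) and (6) give
$$K_w\ge(L+1)(m-g)+m+\omega(S)=(L+2)m-(L+1)g+\omega(S).\tag{7}$$

Let $n_x$ be the number of labels of the variable $x$ in $S$. A constraint on $x$ and $y$ contributes $\varepsilon(n_x+n_y)/2$ to $\omega(S)$, and these contributions add up to $\omega(S)$. A good constraint with $n_x+n_y\ge2k/\varepsilon$ thus contributes at least $k\ge L+1$, which cancels its share of the term $-(L+1)g$.

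Each remaining good constraint satisfies $n_xn_y\le(k/\varepsilon)^2$. It also has an option with both labels in $S$, because the arcs $(a_o,z_\ell)$ are heavy. Give every variable independently a uniformly random one of its labels in $S$, or any label if it has none. Each of these constraints is then satisfied with probability at least $(\varepsilon/k)^2$. So there are at most $\gamma m(k/\varepsilon)^2=\varepsilon m$ of them.

Now (7) yields $K_w\ge(L+2)m-(L+1)\varepsilon m\ge(1-\varepsilon)(L+2)m$. Since $|B|\ge\sigma(H)$, claim (b) follows from (4). □

**Theorem 5.2.** *The following hold for $k$-PIMC, even if every $J_i$ is a single arc and the capacities are polynomially bounded integers.*

*(a) For every fixed $k\ge2$, approximation within any constant factor below $k+1$ is NP-hard.*

*(b) Assuming the UGC, for every fixed $k\ge5$, approximation within $k^2/20$ is NP-hard.*

*Proof.* For fixed $\varepsilon$, multiplication by a constant turns the capacities of Lemma 5.1 into polynomially bounded integers.

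(a) Let $H$ consist of one vertex, with $d=1$ and $P_1=Q_1=W$, so that $\sigma(H)=1$. Apply Lemma 5.1 with $L=k-1$ to the systems of Theorem 2.2. The gap is $(k+1)(1-\varepsilon)/(1+\varepsilon)$, and $\varepsilon$ is arbitrary.

(b) For $k\le20$ the claim follows from (a). For $k>20$, let $r$ be an integer nearest to $(k+2)/8$, and put $d=4r$ and $L=k-d$. Then $r\ge2$, $L\ge0$ and
$$r(L+2)=\frac{(k+2)^2}{16}-4\Big(r-\frac{k+2}8\Big)^2\ge\frac{(k+2)^2}{16}-1>\frac{k^2}{16}.$$

Given a Boolean formula, compute from it both a digraph $H$ by Lemma 4.2 and a constraint system $\Phi$ by Theorem 2.2 with $\gamma=\varepsilon^3/k^2$. Apply Lemma 5.1 to this pair. If the formula is satisfiable, then
$$\mathrm{OPT}\le(1+\varepsilon)(1/r+\varepsilon)\,m|W| .$$
Otherwise,
$$\mathrm{OPT}\ge\tfrac45(1-\varepsilon)(L+2)\,m|W| .$$
As $\varepsilon\to0$, the ratio of these bounds tends to $\frac45r(L+2)>k^2/20$. A sufficiently small constant $\varepsilon$ completes the proof. □

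Finally, we show that the second bound of Theorem 3.2 also has the right order.

**Theorem 5.3.** *Assume the UGC. For every fixed $k\ge8$, it is NP-hard to approximate $k$-PIMC within $k/8$, even if $G$ has all terminal arcs and every $J_i$ is a single arc.*

*Proof.* Let $r=\lfloor k/4\rfloor$, and take $H$ from Lemma 4.2. By adding empty sets $P_j,Q_j$ we may regard $H$ as $k$-labelled. Since $\frac45r>k/8$, it suffices to construct an instance with $\mathrm{OPT}=\sigma(H)$.

Take vertices $s,t$, an arc $(p_w,q_w)$ of capacity $1$ for every $w\in W$, and a prescribed arc $(u_j,v_j)$ of capacity zero for every $j\in[k]$. Add heavy arcs, now of capacity $|W|$, namely $(q_w,p_{w'})$ for $(w,w')\in A$, $(u_j,p_w)$ for $w\in P_j$, and $(q_w,v_j)$ for $w\in Q_j$. Add all terminal arcs with capacity zero.

Given a separator $B$, reduce $(p_w,q_w)$ to zero for all $w\in B$. Then $s$ and the vertices reachable from $u_j$ along arcs of positive capacity form a cut of capacity zero that covers $(u_j,v_j)$. Hence $\mathrm{OPT}\le\sigma(H)$.

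Conversely, let $\tilde c$ be feasible, with a maximum flow $f$ and minimum cuts $X_j$ covering $(u_j,v_j)$. If a heavy arc leaves some $X_j$, comparison with the cut $\{s\}$ shows that $\|c-\tilde c\|_1\ge|W|\ge\sigma(H)$.

Otherwise, as in Lemma 5.1, the vertices $w$ for which $(p_w,q_w)$ leaves some $X_j$ form a separator $B$, and the arcs $(q_w,p_{w'})$ carry no flow. The remaining arcs form an acyclic digraph in which every path contains at most one arc $(p_w,q_w)$. Thus
$$\sum_{w\in W}f(p_w,q_w)\le|f|\le\tilde c(\delta^+(\{s\})).$$
The arcs $(p_w,q_w)$ with $w\in B$ are saturated, and the arcs leaving $s$ originally have capacity zero. Therefore
$$\|c-\tilde c\|_1\ge\sum_{w\in B}\big(1-f(p_w,q_w)\big)+\tilde c(\delta^+(\{s\}))\ge|B|\ge\sigma(H).\qquad\square$$
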